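# From Structure Back to Width in Knowledge Compilation: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean circuits can be compiled to deterministic structured decomposable NNFs (d-SDNNFs) at a cost singly exponential in their treewidth. This cost is known to be unavoidable for every monotone DNF of bounded arity and degree. We ask what remains of that lower bound for arbitrary Boolean functions: must a function with a small d-SDNNF have a circuit of small treewidth?

We show that a function of $n$ variables with a d-SDNNF of size $s$ has a circuit, of unrestricted size, whose treewidth is $O(\sqrt n\,\log^{3/2}s)$. Hence every function that needs treewidth $n^{1/2+\varepsilon}$ needs d-SDNNFs of size $2^{\Omega(n^{2\varepsilon/3})}$. The same treewidth suffices to separate two mutually exclusive SDNNFs with a common v-tree, even without determinism. The exponent $1/2$ is optimal: for every fixed $\varepsilon>0$, we give a family of functions with polynomial-size compressed sentential decision diagrams whose circuits all have treewidth at least $n^{1/2-\varepsilon}$.

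## 1 Introduction

Computing the probability of a Boolean function, such as the lineage of a query on a probabilistic database, is tractable in two well-studied situations. In the first, the function is given by a circuit of small *width*, e.g., treewidth. In the second, it is given by a small circuit with a suitable *structure*, e.g., a d-SDNNF or a sentential decision diagram (SDD).

Amarilli, Monet, and Senellart [3] related these situations in both directions. Their upper bound compiles any circuit of treewidth $k$ to a d-SDNNF with overhead $2^{O(k)}$. Their lower bound is *generic*: every monotone DNF of bounded arity and degree and of treewidth $k$ needs d-SDNNFs of size $2^{\Omega(k)}$. On these formulas, small width is thus the only possible reason for having a small d-SDNNF.

The upper bound covers all circuits, whereas the lower bound covers a narrow class of formulas. In this paper we ask whether there is a generic lower bound for *all Boolean functions*. The relevant parameter is the *circuit treewidth* $\mathrm{ctw}(f)$, the least treewidth of a circuit for $f$, with no restriction on its size [15, 7]. In other words, how large can $\mathrm{ctw}(f)$ be when $f$ has a small d-SDNNF?

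The closest earlier result is by Bova and Szeider [7], who extend work of Jha and Suciu [15] and show that SDD width $w$ implies circuit treewidth $O(w)$. Every function of $n$ variables has circuit treewidth $O(n)$, so this gives no information once $w\geq n$. Our first contribution, presented in Section 3 and proved in Section 4, depends only on the *logarithm* of the size:

**Result 1 (Theorem 5 and Corollary 7).** *If a function $f$ of $n$ variables has a d-SDNNF of size $s\ge2$, then $\mathrm{ctw}(f)=O(\sqrt n\,\log^{3/2}s)$. Equivalently, every d-SDNNF for $f$ has size $2^{\Omega((\mathrm{ctw}(f)^2/n)^{1/3})}$.*

This can be seen as a counterpart of a theorem of Yannakakis [21], which gives a deterministic two-party protocol with $O(\log^2 s)$ bits across any *one* edge of the v-tree. A circuit of small treewidth must respect all edges of a tree at once, and none of its parts can see an entire side of a cut. Our proof lets pieces of the v-tree play a zero-sum game against their neighbors. The same argument gives a counterpart of the theorem of Aho, Ullman, and Yannakakis [1] on nondeterministic communication:

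**Result 2 (Theorem 6).** *Any two mutually exclusive SDNNFs of size at most $s$, structured by the same v-tree on $n$ variables, are separated by a circuit of treewidth $O(\sqrt n\,\log^{3/2}s)$.*

In view of [3], one could hope to remove the factor $\sqrt n$. Our last contribution (Section 5) shows that its exponent cannot be lowered, even for compressed SDDs, a subclass of d-SDNNFs that is closed under negation:

**Result 3 (Theorem 13).** *For every fixed $\varepsilon>0$, there is an infinite family of functions with polynomial-size compressed SDDs and with circuit treewidth at least $n^{1/2-\varepsilon}$, where $n$ is the number of variables.*

Thus $\sqrt n$ is a threshold. Circuit treewidth $n^{1/2+\varepsilon}$ forces d-SDNNFs to have size exponential in a power of $n$, while circuit treewidth $n^{1/2-\varepsilon}$ is compatible with polynomial size. Result 3 cannot be obtained by combining the upper bound of [3] with a d-SDNNF lower bound, because the functions and their negations both have small d-SDNNFs. We exploit instead the fact that a circuit evaluates its gates in an order that does not depend on the input.

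Section 2 contains the preliminaries. The proofs of four routine lemmas are in the appendix.

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$, and $\log$ is in base 2. We identify a Boolean function with its set of satisfying valuations.

**Circuits.** Circuits have one gate per variable, NOT-gates, and AND- and OR-gates of arbitrary fan-in; fan-in 0 provides constants. The *size* of a circuit is its number of gates. Its treewidth and pathwidth are those of its underlying graph. We write $\mathrm{ctw}(f)$ and $\mathrm{cpw}(f)$ for their minima over all circuits for $f$. Both are $O(n)$ for a function of $n$ variables, as a DNF shows. Neither increases when variables are replaced by constants.

**Structured circuits.** A *v-tree* is a full binary tree whose leaves are the variables. Let $\mathrm{Vars}(g)$ be the set of variables with a path to the gate $g$. An *SDNNF structured by* a v-tree $T$ is a circuit in which:

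- only variables are negated, and AND-gates have at most two inputs;
- if an AND-gate has inputs $g_1,g_2$ with $\mathrm{Vars}(g_1)$ and $\mathrm{Vars}(g_2)$ nonempty, then these two sets lie below the two different children of some node of $T$.

It is a *d-SDNNF* if the inputs of each OR-gate are mutually exclusive. We use the following version of the upper bound of [3], which does not depend on the size of the input circuit.

**Theorem 1 ([2, Result 2]).** *Every function $f$ of $n$ variables has a d-SDNNF of size $n\cdot2^{O(\mathrm{ctw}(f)+1)}$.*

An *SDD* [10] over a v-tree is a constant, a literal, or a *decision* $\bigvee_i(p_i\wedge s_i)$ at an internal node. The *primes* $p_i$ are SDDs over the left subtree of that node, and are satisfiable, mutually exclusive and exhaustive. The *subs* $s_i$ are SDDs over its right subtree. An SDD is *compressed* if the subs of each decision are pairwise inequivalent. SDDs are d-SDNNFs, and can be negated in linear size over the same v-tree. Reduced OBDDs are compressed SDDs over right-linear v-trees.

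**Clusters.** We give each rooted binary tree an extra *top edge* above its root. A *cluster* is a nonempty connected set of nodes with at most three *boundary edges*, i.e., edges with exactly one endpoint in the set. The following fact is standard.

**Lemma 2.** *Let $U$ be a cluster, $Y\subseteq U$, and $u\geq1$ a real number. Then $U$ can be partitioned into at most $6|Y|/u+19$ clusters, each containing at most $u$ nodes of $Y$.*

**Protocols.** In our protocols, the variables are partitioned among the players. All protocols are deterministic and *oblivious*: the number of bits sent and the sender of each bit are fixed in advance.

In a *blackboard protocol*, each bit is a function of the sender's variables and of all earlier bits. The last bit is the output, and the *length* is the number of bits.

In a *tree protocol*, the players are the nodes of a rooted tree, and only leaves hold variables. Each bit crosses an edge fixed in advance. It is a function of the sender's variables and of the earlier bits on the sender's incident edges. The root computes the output in the same way. The *congestion* is the largest number of bits that cross one edge.

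**Lemma 3.** *Suppose that $f$ has a tree protocol with congestion $B$, on a tree of height $H$ and degree at most 32, with at most $u\geq 1$ variables per player. Then $\mathrm{ctw}(f)=O(u+B)$ and $\mathrm{cpw}(f)=O(u+HB)$.*

**Lemma 4.** *Let $f$ have $n$ variables, and let $1\le u\le n$. Then $f$ has a blackboard protocol of length at most $76(\mathrm{ctw}(f)+1)n/u$ with at most $u$ variables per player.*

## 3 Upper Bounds

The bound of Bova and Szeider [7, Result 1], which concerns the width of complete SDDs (see [9]), comes from viewing the SDD itself as a circuit of small treewidth. To go below the width of the representation, we must compute the function in a different way. Our main result does so:

**Theorem 5.** *Let $f$ be a function of $n$ variables with a d-SDNNF of size at most $s$, where $s\ge2$. Then*
$$\mathrm{ctw}(f)=O\big(\sqrt n\,\log^{3/2}s\big)\qquad\text{and}\qquad\mathrm{cpw}(f)=O\big(\sqrt n\,\log^{2}s\big).$$

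The main step of the proof does not need the whole circuit to be deterministic, and it also yields:

**Theorem 6.** *Let $f_0,f_1$ be functions of $n$ variables with no common satisfying valuation. Suppose that they have SDNNFs of size at most $s$, where $s\geq 2$, structured by the same v-tree. Then some function $f$ with $f_1\subseteq f$ and $f\cap f_0=\emptyset$ has $\mathrm{ctw}(f)=O(\sqrt n\,\log^{3/2}s)$.*

In particular, the treewidth bound applies to any function such that it and its negation have SDNNFs of size $s$ over a common v-tree. We prove both theorems in the next section.

**Applications.** Solving for $s$ in Theorem 5 gives the generic lower bound that we asked for.

**Corollary 7.** *For every function $f$ of $n$ variables, every d-SDNNF for $f$ has size $2^{\Omega((\mathrm{ctw}(f)^2/n)^{1/3})}$.*

A second application concerns negation. Negating a d-SDNNF can require a superpolynomial blowup [20, 4]. For unstructured d-DNNFs, Arenas, Broadrick, Liew, and Van den Broeck [4, Theorem 1.1] give circuits of size $O(n)$ whose negations need DNNFs of size $2^{\Omega(n)}$. Structure rules out such a blowup, as we see by adding a NOT-gate to the circuit of Theorem 5 and applying Theorem 1:

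**Corollary 8.** *If a function of $n$ variables has a d-SDNNF of size $s\geq 2$, then its negation has a d-SDNNF, possibly over another v-tree, of size $2^{O(\sqrt n\log^{3/2}s)}$.*

**Necessity of the hypotheses.** Theorem 5 fails without structure, since by Theorem 1 the functions of [4] just mentioned have circuit treewidth $\Omega(n)$. It also fails without determinism. The monotone DNF whose clauses are the edges of a bounded-degree expander is an SDNNF of linear size. It needs d-SDNNFs of size $2^{\Omega(n)}$ by [3, Result 3], so its circuit treewidth is $\Omega(n)$.

## 4 Proof of the Upper Bounds

We will cut the v-tree into $O(P)$ pieces with at most $n/P$ variables each, and design a tree protocol of congestion $O(P\log^3s)$. Balancing these two quantities will give the theorems.

**Prerequisites.** Fix an SDNNF with at most $s$ gates, structured by $T$. Fix also a nonempty set $\Phi$ of satisfiable functions computed by its gates. After deleting unused variables from $T$ and discarding trivial cases, we may assume that $2\le n\le s$. Put $\ell=\lceil\log s\rceil$ and $w=(s+1)^3$.

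Let $H\ge1$ be an integer such that $u:=n/2^{H-1}$ is at least 1. We build a tree of clusters, called the *hierarchy*, in which a cluster of height $h$ contains at most $2^hu$ variables. Its root is all of $T$ and has height $H$. Its leaves have height 0. The children of a cluster of height $h\ge1$ are defined as follows:

- If it contains at most $2^{h-1}u$ variables, its only child is a copy of itself. This is the case for the root.
- Otherwise, its children are given by Lemma 2 with threshold $2^{h-1}u$, so there are at most 31 of them.

Among the descendants $i$ levels below a cluster, fewer than $2^{i+1}$ fall in the second case, since they are disjoint. Summing over the levels, we get:
$$\text{every cluster has at most }60\cdot2^i\text{ descendants }i\text{ levels below it.}\tag{1}$$

The next lemma applies the rectangle decomposition of SDNNFs [18] to the whole hierarchy. Informally, an *item* records how a proof that the circuit is true crosses the boundary of a cluster.

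**Lemma 9.** *One can give each cluster $U$ of the hierarchy at most $w$ items, each item $e$ denoting a nonempty set $[\![e]\!]$ of valuations of the variables in $U$. One can also give each non-leaf cluster $U$ a set of tuples $\tau=(\tau_C)_C$, with one item $\tau_C$ for each child $C$, and assign to each tuple a head $\mathrm{hd}(\tau)$, which is an item of $U$. This can be done so that:*

1. *The root and its child both have $\Phi$ as their set of items, with $[\![f]\!]=f$. The tuples of the root are the $(f)$ for $f\in\Phi$, with head $f$.*
2. *For every item $e$ of a non-leaf cluster, $[\![e]\!]=\bigcup_{\mathrm{hd}(\tau)=e}\prod_C[\![\tau_C]\!]$.*
3. *If the SDNNF is deterministic, then these unions are disjoint.*

Two items $e,e'$ of a cluster *conflict* if $[\![e]\!]\cap[\![e']\!]=\emptyset$. We put $\delta(e,e')=1$ in this case and $\delta(e,e')=0$ otherwise. We extend $\delta$ bilinearly to probability distributions on items. Two tuples *conflict* if they conflict in some coordinate. By Lemma 9(2), any two tuples of a cluster satisfy
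$$\delta(\mathrm{hd}(\tau),\mathrm{hd}(\tau'))\le\sum_C\delta(\tau_C,\tau'_C).\tag{2}$$

Given an input valuation, an item $e$ is *true* if the restriction of the input belongs to $[\![e]\!]$. A tuple is true if all its coordinates are. Two true items never conflict.

The players of our protocol are the clusters of the hierarchy. A leaf holds its variables, so it knows its true items. The other players hold no variables. The core of the proof is the following statement.

**Proposition 10.** *Let $R$ be a cluster of height $h\geq1$ that is given a nonempty set $\mathcal M$ of pairwise conflicting tuples. There is a tree protocol on $R$ and its descendants, with congestion $O(2^h\ell^3)$, in which $R$ selects a tuple of $\mathcal M$. If $\mathcal M$ contains a true tuple, then $R$ selects it. Only $R$ needs to know $\mathcal M$.*

**Learning with one item per round.** Our players use multiplicative weights [11], as is usual for zero-sum games on networks [8]. They cannot afford to exchange whole distributions. Grigoriadis and Khachiyan [14] replace distributions by random samples, but we need a deterministic substitute. We obtain one with an exponential potential, in the manner of Spencer [19]. Allowing a small multiplicative error keeps the additive error logarithmic in the number of rounds.

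**Lemma 11.** *Let $0<\eta\le1/4$. There is a deterministic procedure that reads distributions $y_1,\dots,y_K$ on the items of a cluster and outputs an item $\hat y_t$ after each $y_t$, with the following guarantee. There are numbers $v_t(e)$ such that, for all items $e$ and all $t\le K$,*
$$|v_t(e)-\delta(e,y_t)|\le\eta\,\delta(e,y_t)\qquad\text{and}\qquad\Big|\sum_{r\le t}\big(\delta(e,\hat y_r)-v_r(e)\big)\Big|\le\frac{\ln(4wK)}{\eta}.$$

*Proof.* Let $D_t(e)$ be the sum inside the last absolute value, with $D_0(e)=0$. Writing $p=\delta(e,y_t)$, set $v_t(e)=(1+\eta)p$ if $D_{t-1}(e)\ge0$, and $v_t(e)=(1-\eta)p$ otherwise. Choose $\hat y_t$ to minimize $\Psi_t=\sum_e\exp(\eta|D_t(e)|)$.

To bound this minimum, draw $\hat y_t$ at random from $y_t$. We always have $|D_t(e)-D_{t-1}(e)|\le2$. We distinguish three cases, using $\exp(z)\le1+z+z^2$ for $|z|\le1$.

- If $D_{t-1}(e)\ge2$, the term of $e$ is multiplied in expectation by $\big(1+p(\exp(\eta)-1)\big)\exp(-\eta(1+\eta)p)\le1$.
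- If $D_{t-1}(e)\le-2$, it is multiplied in expectation by $\big(1+p(\exp(-\eta)-1)\big)\exp(\eta(1-\eta)p)\le1$.
- Otherwise, its new value is at most $\exp(4\eta)\le3$.

Hence $\Psi_t\le\Psi_{t-1}+3w$. Since $\Psi_0\le w$, we get $\Psi_t\le4wK$, which gives the bound. ∎

Now consider a *learner* with at most $w^{31}$ *moves* and at most 32 incoming *channels*. Channel $i$ has a coefficient $c_i\in[-2,2]$ and a map $\tau\mapsto\tau_i$ from moves to the items of some cluster. In each round $t\le K$, the sender of channel $i$ holds a distribution $y_{i,t}$ on these items. The *payoff* and the *stake* of a move in that round are
$$\pi_t(\tau)=\sum_ic_i\,\delta(\tau_i,y_{i,t}),\qquad a_t(\tau)=\sum_i|c_i|\,\delta(\tau_i,y_{i,t}).$$

**Lemma 12.** *Let $0<\gamma\le1/10$. There are deterministic rules by which each sender transmits one item per round, and the learner computes a distribution $\mu_t$ on moves from the items received before round $t$, such that the following holds. For all sequences $(y_{i,t})$ and every move $g$,*
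$$\sum_t\big(\pi_t(g)-\gamma a_t(g)\big)\le\sum_t\mathbb E_{\mu_t}[\pi_t+\gamma a_t]+\frac{L}{\gamma^2},$$
*where $L=c_0\log^2(wK)$ for an absolute constant $c_0$.*

*Proof.* The senders use Lemma 11 with $\eta=\gamma/9$. Put $\Delta=\ln(4wK)/\eta$ and $\kappa=\eta/(128\Delta)$. Define
$$\hat\pi_t(\tau)=\sum_ic_i\,\delta(\tau_i,\hat y_{i,t}),\qquad\tilde\pi_t(\tau)=\sum_ic_i\,v_{i,t}(\tau_i).$$
The learner takes $\mu_t(\tau)$ proportional to $\exp(\kappa\sum_{r<t}\hat\pi_r(\tau))$. For the analysis, define $\tilde\mu_t$ in the same way from $\tilde\pi$, and let $Z_t$ be its normalizing sum.

The exponents defining $\mu_t$ and $\tilde\mu_t$ differ by at most $64\kappa\Delta=\eta/2$. So $\tilde\mu_t/\mu_t$ lies between $\exp(-\eta)$ and $\exp(\eta)$. In particular, $|\tilde\mu_t-\mu_t|\le2\eta\mu_t$ and $\tilde\mu_t\le2\mu_t$. We also have $|\tilde\pi_t-\pi_t|\le\eta a_t$ and $|\tilde\pi_t|\le2a_t\le128$, so that $\kappa|\tilde\pi_t|\le\eta$. Therefore
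$$\frac1\kappa\ln\frac{Z_{t+1}}{Z_t}\le\mathbb E_{\tilde\mu_t}\big[\tilde\pi_t+\eta|\tilde\pi_t|\big]\le\mathbb E_{\mu_t}\big[\tilde\pi_t+4\eta|\tilde\pi_t|\big]\le\mathbb E_{\mu_t}[\pi_t+9\eta a_t].$$
On the other hand,
$$\frac1\kappa\ln Z_{K+1}\ge\sum_t\tilde\pi_t(g)\ge\sum_t\big(\pi_t(g)-\gamma a_t(g)\big).$$
We conclude by summing the first inequality over $t$, since $\frac1\kappa\ln Z_1\le\frac{31\ln w}{\kappa}=O(\log^2(wK)/\gamma^2)$. ∎

The lemma holds for all sequences, so the senders' distributions may depend on the learner's earlier behavior.

**Construction.** We now describe the protocol of Proposition 10. The moves of $R$ are the tuples of $\mathcal M$. The moves of a non-leaf descendant are all its tuples. The moves of a leaf are its true items, each being its own head; a leaf with no true item uses one fixed item instead. Set
$$\gamma_j=\frac1{10(j+1)^2},\qquad\beta_j=\frac{1+\gamma_j}{1-\gamma_j},\qquad\theta_j=\beta_j^2\beta_{j-1}\quad(\text{the last for }j\ge1).$$
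The sequence $(\beta_j)$ is decreasing, the product $\prod_j\beta_j$ converges, and $\theta_j\le(11/9)^3<2$.

Each player $U$ of height $j$ acts as the learner of Lemma 12 with $\gamma=\gamma_j$, and we write $\mu^U_t$ for its distribution. For $U\ne R$, we define two distributions on the items of $U$:

- $p^U_t$ is the law of the coordinate $\tau_U$, for $\tau$ drawn from the distribution of the parent of $U$;
- $q^U_t$ is the law of $\mathrm{hd}(\tau)$, for $\tau$ drawn from $\mu^U_t$.

The player $U$ has a channel from its parent, who holds $p_t^U$, and one from each child $C$, who holds $q_t^C$. Its payoff is
$$\pi_t(\tau)=\delta(\mathrm{hd}(\tau),p^U_t)-\theta_j\sum_C\delta(\tau_C,q^C_t).$$
The first term is absent for $R$, and the second is absent for leaves. In other words, each player tries to contradict its parent without being contradicted by its children.

The game lasts $K=c\,2^h\ell^2$ rounds, for a large integer constant $c$. At the end, $R$ selects a tuple $\tau$ that maximizes $\sum_t\mu^R_t(\tau)$. Each edge carries two items per round, so the congestion is $O(2^h\ell^3)$.

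**Correctness.** Suppose that $g\in\mathcal M$ is true. By Lemma 9(2), we can extend its coordinates downwards to a true item $g_U$ for every proper descendant $U$ of $R$, so that $(g_C)_C$ is a tuple with head $g_U$ whenever $U$ is not a leaf. For $U\neq R$, put
$$A_U=\sum_t\delta(p^U_t,q^U_t),\qquad P_U=\sum_t\delta(g_U,p^U_t),\qquad Q_U=\sum_t\delta(g_U,q^U_t).$$
If $U$ is a leaf, then $Q_U=0$, because it only plays true items. Otherwise, averaging (2) gives $Q_U\le\sum_CP_C$.

Let $U\ne R$ have height $j$. Apply Lemma 12 to its move $(g_C)_C$, or to $g_U$ if $U$ is a leaf. After dividing by $1-\gamma_j$ and rearranging, we get
$$P_U+\theta_j\sum_C(A_C-\beta_jQ_C)\le\beta_jA_U+2L/\gamma_j^2,\tag{3}$$
where the sum is absent for leaves. For $R$, the same inequality holds without the terms $P_U$ and $\beta_jA_U$.

For $U$ of height $j$, including $R$, define $k_U=2L/\gamma_j^2+\beta_j^2\sum_Ck_C$. We claim that every $U\ne R$ satisfies
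$$P_U+\beta_j^2Q_U\le\beta_jA_U+k_U.\tag{4}$$
For a leaf, this is (3). For $j\geq1$, the induction hypothesis and $\beta_j\le\beta_{j-1}$ give, for each child $C$,
$$A_C-\beta_jQ_C\ge A_C-\beta_{j-1}Q_C\ge(P_C-k_C)/\beta_{j-1}.$$
Substituting this in (3) yields $P_U+\beta_j^2\sum_CP_C\le\beta_jA_U+k_U$, which implies (4).

The same substitution at $R$ yields $\sum_CP_C\le k_R$. Every tuple of $\mathcal M$ other than $g$ conflicts with $g$, so
$$\sum_t\big(1-\mu^R_t(g)\big)\le\sum_CP_C\le k_R.$$
Finally, we unfold the definition of $k_R$, using (1) and the convergence of $\prod_j\beta_j^2$:
$$k_R=O\Big(L\sum_{j=0}^h2^{h-j}(j+1)^4\Big)=O(2^hL).$$
As $2^h\le2s$, we have $L=O((\ell+\log c)^2)$. Thus $k_R<K/2$ when $c$ is a sufficiently large absolute constant. Then $\sum_t\mu_t^R(g)>K/2$, so $R$ selects $g$. This proves Proposition 10. ∎

**Concluding the proofs.** We may assume that $\sqrt n\ge\ell^{3/2}$, as otherwise the trivial bound $O(n)$ suffices. Choose $H$ such that $2^{H-1}\le\sqrt n/\ell^{3/2}<2^H$. Then both $u$ and $2^H\ell^3$ are $O(\sqrt n\,\ell^{3/2})$.

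*Proof of Theorem 6.* If $f_0$ or $f_1$ is unsatisfiable, a constant function works. Otherwise, view the two SDNNFs as one circuit with at most $2s$ gates, and take $\Phi=\{f_0,f_1\}$. The two tuples of the root conflict. Apply Proposition 10 to them, output 1 if and only if $(f_1)$ is selected, and conclude by Lemma 3. ∎

*Proof of Theorem 5.* We may assume that $f$ is satisfiable, and take $\Phi=\{f\}$. The protocol assigns a *target* item to every cluster, starting with $f$ at the root. For $h=H,\dots,1$, each cluster of height $h$ applies Proposition 10 to the set of tuples whose head is its target. This set is nonempty, and its tuples conflict pairwise by Lemma 9(3). The cluster then sends the coordinates of the selected tuple to its children as their targets. At the end, each leaf checks whether its target is true, and the conjunction of the answers is passed to the root.

If $f$ is true, then all targets are true, by top-down induction. Conversely, if the targets of all leaves are true, then $f$ is true by Lemma 9(2). So the protocol computes $f$.

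Each edge is used in at most one application of Proposition 10 per height. The congestion is therefore $\sum_{h\le H}O(2^h\ell^3)=O(2^H\ell^3)$, and Lemma 3 gives the treewidth bound.

For pathwidth, Lemma 3 gives $O(n/2^H+2^H\ell^4)$, since $H=O(\ell)$. We choose $H$ as above with $\ell^2$ in place of $\ell^{3/2}$, using the trivial bound if $\sqrt n<\ell^2$. ∎

## 5 Lower Bounds for SDDs

We now show that the exponent of $n$ in Theorems 5 and 6 is optimal. Since SDDs can be negated over the same v-tree, one statement covers both.

**Theorem 13.** *For every $\varepsilon>0$ there is a constant $c$ such that, for infinitely many $n$, some function of $n$ variables has a compressed SDD of size at most $n^c$ and circuit treewidth at least $n^{1/2-\varepsilon}$.*

Our functions follow pointers through a tree. The walk enters each subtree at most once, which keeps the SDD small. However, the input decides in which order the subtrees are visited, and an adversary can choose an order that is bad for a given circuit.

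**Chasing pointers in a tree.** Fix a power of two $m\ge16$ with $3/(2\log m)<\varepsilon$. Asymptotic notation in this section refers to a growing integer $d$, with $m$ fixed. Put $M=m^d$ and $N=M^2$, and let $D$ be the least power of two greater than $d$.

A *word* is a triple in $[D]\times[m]\times[N]$. There are $W=DmN$ words, each written with $\lambda=\log W=\Theta(d)$ bits. A word is *odd* if its third component is odd. A *site* is a string $v$ over $[m]$ of length $|v|\le d$. The sites form a tree, in which $v$ has *height* $d-|v|$. The site $v$ has $N_v=N/m^{|v|}$ *cells*, each consisting of $\lambda$ variables that encode a word. For $i\in[N_v]$, the procedure $\mathrm{call}(v,i)$ is as follows:

1. Let $\omega$ be the word in cell $i$ of $v$.
2. While $\omega=(j,a,r)$ satisfies $j=|v|+1\le d$ and the child $va$ has not yet been called, replace $\omega$ by $\mathrm{call}(va,\,r\bmod N_{va})$.
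3. Return $\omega$.

Let $\varphi$ be the function that is true if and only if $\mathrm{call}(\mathrm{root},0)$ returns an odd word. It has $(d+1)N\lambda$ variables.

**A compressed SDD.** As in work of Bollig and Buttkus [5], our primes will enumerate the possible courses of a computation. To make the subs distinct we add variables, adapting an idea of Bova [6].

The *trace* of a call is the sequence $\omega_0,\dots,\omega_t$ of values taken by its $\omega$, where $t\le m$. We encode it as the nonzero vector
$$z=(1,\omega_0,\dots,\omega_t,\omega_t,\dots,\omega_t)\in\mathbb F_2^{1+(m+1)\lambda}.$$
The values seen so far determine whether the loop continues, so distinct traces at a site have distinct encodings.

Give each site $v$ a matrix $A_v$ of fresh variables, with $\lambda$ rows and $1+(m+1)\lambda$ columns. Change step 3 so that it returns $A_vz$, and let $\varphi'$ be the resulting function. It has $n=\Theta(d^2N)$ variables. Setting each $A_v$ to the projection on the last $\lambda$ coordinates gives back $\varphi$, so $\mathrm{ctw}(\varphi')\ge\mathrm{ctw}(\varphi)$.

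**Lemma 14.** *The function $\varphi'$ has a compressed SDD of size $O(n^{m+4})$.*

*Proof.* We define a v-tree $T_v$ for each site. Its right subtree is right-linear on the entries of $A_v$, listed row by row. Its left subtree is $(T_{v0},(T_{v1},\dots,(T_{v(m-1)},S_v)\dots))$, where $S_v$ is right-linear on the variables of the cells of $v$. If $|v|=d$, the left subtree is just $S_v$.

Let $\Omega$ be a singleton set of words, the complement of a singleton, or the set of odd words. By induction on the height of $v$, we build a compressed SDD over $T_v$ for each condition "$\mathrm{call}(v,i)\in\Omega$". Its top decision has one element for each trace $z$, with prime "the trace is $z$" and sub "$A_vz\in\Omega$".

Each sub has a reduced OBDD of size $O(\lambda^2)$ and is not constant. It follows that the condition "$\mathrm{call}(v,i)\in\Omega$" is not constant either. Distinct nonzero vectors $z,z'$ over $\mathbb F_2$ are linearly independent, so $(A_vz,A_vz')$ takes all possible values. The subs are therefore pairwise inequivalent.

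The primes are mutually exclusive and exhaustive. Each is the conjunction of a term fixing cell $i$ and, for some children $va$, of one condition $G$ of the form "$\mathrm{call}(va,i')=\omega$". These conjuncts are satisfiable and use disjoint variables, so the prime is satisfiable. We represent it by a chain of decisions $(G\wedge\mathit{rest})\vee(\neg G\wedge\bot)$ ending in an OBDD for the term. These decisions are compressed, and the SDDs for $G$ and $\neg G$ are available by induction.

In total there are $(d+1)N\le W$ pairs $(v,i)$ and $2W+1$ sets $\Omega$, with at most $W^{m+1}$ traces for each. Each combination adds $O(\lambda^2)$ gates. As $W=O(n)$, the bound follows. ∎

**The adversary.** It remains to bound $\mathrm{ctw}(\varphi)$ from below. By Lemma 4, we can work with protocols.

**Proposition 15.** *For $d$ large enough, every blackboard protocol for $\varphi$ with at most $u=M/(8\lambda)$ variables per player has length at least $N/8^d$.*

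Our adversary stays one pointer ahead of the players, like that of Nisan and Wigderson [17]. It measures their knowledge by the density-restoring method [12, 13], which Mao, Yang, and Zhang [16] applied to two-party pointer chasing. What we add is the recursive choice of the order in which sites are visited.

Fix a protocol with steps $1,\dots,J$. The *owners* of a cell are the players holding one of its variables. A step *touches* a cell if its sender is an owner. Each step touches at most $u$ cells, and each cell shares an owner with at most $\lambda u=M/8$ cells.

The adversary maintains a *time* $t$, which is the index of the next step. It also maintains a nonempty set $\mathcal X$ of valuations, which is a product of one set per player. Each variable is declared *free* or *fixed*, and fixed variables are constant on $\mathcal X$. Probabilities refer to the uniform distribution on $\mathcal X$. With $\sigma=1/(16Dm\lambda)$, the invariants are:

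- **(I1)** All valuations in $\mathcal X$ produce the same bits before step $t$.
- **(I2)** For every set $Y$ of free variables of one player, every valuation of $Y$ has probability at most $2^{-(1-\sigma)|Y|}$.
- **(I3)** There is a *current cell*, all of whose variables are free. On all valuations in $\mathcal X$, the procedure reads the same cells with the same contents and then reaches the current cell.

Initially $t=1$, the set $\mathcal X$ contains all valuations, all variables are free, and the current cell is cell 0 of the root. Call a word *likely* if the current cell contains it with probability at least $1/(2W)$.

**Claim 16.** *Under the invariants, at most $N/8$ words are not likely, and $t\le J$.*

*Proof.* By (I2) and the independence of the players, each word has probability at most $2^{\sigma\lambda}/W\le(1+\sigma\lambda)/W$. If a fraction $\rho$ of the words are not likely, then $1\le\rho/2+(1-\rho)(1+\sigma\lambda)$. So $\rho\le2\sigma\lambda$, that is, $\rho W\le N/8$.

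In particular, the likely words of the form $(0,0,r)$ include an odd one and one that is not odd. Such words are returned unchanged by all active calls. By (I3), $\varphi$ is not constant on $\mathcal X$, so by (I1) the protocol has not ended. ∎

The *deficiency* is the number of free variables minus $\log|\mathcal X|$. It starts at 0 and is never negative. The adversary uses three operations.

*Repair.* While (I2) fails for some set $Y$ and some valuation of $Y$, restrict $\mathcal X$ to this valuation and declare the variables of $Y$ fixed. We call these variables *lost*. Each such restriction lowers the deficiency by more than $\sigma|Y|$. It changes only the set of the player holding $Y$, so a repair never spreads to other players.

*Wait.* While step $t$ does not touch the current cell, restrict the sender's set to a most probable value of its bit, repair, and increment $t$. Each step raises the deficiency by at most 1 before the repair. The owners of the current cell are unaffected, so the invariants are preserved. By Claim 16, waiting stops at a step that touches the current cell.

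*Jump to $va$.* This operation is used when:

- step $t$ touches the current cell, which lies at $v$ or below it;
- the site $va$ has not been called, and fewer than $N_{va}/4$ of its variables are lost.

A cell $i$ of $va$ is *available* if all its variables are free, it shares no owner with the current cell, and some word $(|v|+1,a,r)$ with $r\equiv i\pmod{N_{va}}$ is likely. These three conditions exclude at most $N_{va}/4$, $M/8$, and $N_{va}/8$ cells respectively. Indeed, the fixed variables of an uncalled site are all lost, and each cell corresponds to $N/N_{va}$ words, so that Claim 16 gives the last bound. As $M\le N_{va}$, at least $N_{va}/2$ cells are available.

Choose an available cell whose first touch after step $t$ is latest, counting "never" as latest. Restrict $\mathcal X$ so that the current cell contains a likely word pointing to the chosen cell, and declare the variables of the current cell fixed. This raises the deficiency by at most $\log(2W)-\lambda=1$. Then repair, make the chosen cell current, and wait.

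The repair concerns only owners of the old cell, so the variables of the chosen cell are still free. The active calls strictly below $v$ return the new word unchanged, after which $v$ calls $va$. Thus (I3) is preserved. If the jump ends at time $t'$, then by our choice of cell,
$$\text{at least }N_{va}/2\text{ cells of }va\text{ are touched by steps in }(t,t'].\tag{5}$$

**Choosing the order of visits.** For a site $v$ and an interval $I$ of steps, let $\mathrm{load}(v,I)$ be the number of pairs formed by a step in $I$ and a cell that it touches, counting only cells of height-0 sites in the subtree of $v$. The load is additive over children and over disjoint intervals. Since the protocol is oblivious, the adversary knows all loads in advance. Define
$$b_h=\frac M2\Big(\frac{m^2}8\Big)^h,\qquad c_h=\frac M4\Big(\frac m4\Big)^h.$$

A site $v$ of height $h$ is *spoiled* once at least $c_h$ variables in its subtree are lost. A spoiled site stays spoiled, and a site with $m/4$ spoiled children is spoiled. If $v$ is not spoiled, then fewer than $c_h\le N_v/4$ of its own variables are lost.

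The adversary *visits* a site $v$ of height $h$ as follows. If $v$ is spoiled, it does nothing. Otherwise it jumps to $v$, or simply waits if $v$ is the root. Then, if $h\ge1$, it visits all $m$ children of $v$ in the following order. At time $t$, the *deadline* of a child $v'$ is the least $t'$ with $\mathrm{load}(v',(t,t'])\ge b_{h-1}$, or $\infty$ if there is none. The next child to be visited is always a remaining child with the latest deadline.

**Claim 17.** *If the visit of a site $v$ of height $h$ starts at time $t$ and ends at time $t'$, then $v$ is spoiled at the end of the visit, or $\mathrm{load}(v,(t,t'])\ge b_h$.*

*Proof.* For $h=0$, this follows from (5). Let $h\ge1$, and suppose that $v$ is not spoiled at the end. Then fewer than $m/4$ of its children are spoiled. So at least $m/4$ of the first $m/2$ children visited are not spoiled.

By induction, the visit of each such child lasts at least until its deadline. It therefore lasts until the deadlines of all remaining children, of which there are at least $m/2$. The load of $v$ during that visit is thus at least $(m/2)b_{h-1}$. These visits occupy disjoint intervals, so the total load is at least $(m/4)(m/2)b_{h-1}=b_h$. ∎

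**Concluding the proof.** We apply Claim 17 to the root.

*Proof of Proposition 15.* Let the adversary visit the root. Its total load is at most $Ju$. If it is not spoiled at the end, then $Ju\ge b_d=MN/(2\cdot8^d)$, so $J\ge N/8^d$.

Otherwise, at least $c_d=N/4^{d+1}$ variables are lost. There is at most one jump per site, so there are at most $2M$ jumps. Since the deficiency is nonnegative, we get $J+2M\ge\sigma N/4^{d+1}$. Now $\sigma=\Theta(1/d^2)$ and $M\le N/16^d$. Hence $J\ge N/8^d$ for $d$ large enough. ∎

*Proof of Theorem 13.* Apply Lemma 4 to $\varphi$ with $u=M/(8\lambda)$, which is at least 1 for large $d$. With Proposition 15, this gives
$$76\,(\mathrm{ctw}(\varphi)+1)\,(d+1)N\lambda\cdot\frac{8\lambda}{M}\ \ge\ \frac N{8^d}.$$
It follows that
$$\mathrm{ctw}(\varphi')\ge\mathrm{ctw}(\varphi)=\Omega\big((m/8)^d/d^3\big)=\Omega\big(N^{1/2-3/(2\log m)}/d^3\big).$$
As $n=\Theta(d^2N)$ and $d=\Theta(\log n)$, our choice of $m$ makes this at least $n^{1/2-\varepsilon}$ for large $d$. Lemma 14 provides the SDD. ∎

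## 6 Conclusion

For arbitrary Boolean functions, small structured representations do imply small width, up to a factor of about $\sqrt n$. Every polynomial-size d-SDNNF is equivalent to a circuit of treewidth $O(\sqrt n\log^{3/2}n)$. No smaller exponent of $n$ works for all polynomial-size families, even of compressed SDDs.

Several questions remain. The first is the right exponent of $\log s$ in Theorem 5. It is at least $1/2$, since every function has a d-SDNNF of size $2^{O(n)}$ and some have circuit treewidth $\Omega(n)$. Second, our circuits implement each player by truth tables, so their size can be exponential in their width. Can sublinear treewidth be achieved by circuits of polynomial size? Last, does Theorem 6 have an analogue for a function and its negation whose SDNNFs follow different v-trees?

## A Proofs for Section 2

*Proof of Lemma 2.* View $U$ as a rooted tree. As long as possible, pick a lowest node whose remaining subtree contains at least $u$ nodes of $Y$, add it to a set $S$, and delete that subtree. Then $|S|\le|Y|/u$, and each component of $U\setminus S$ contains fewer than $u$ nodes of $Y$.

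Add to $S$ the endpoints in $U$ of the boundary edges. Then close $S$ under lowest common ancestors, which at most doubles its size. We now have $|S|\le2|Y|/u+6$.

Partition $U$ into the singletons of $S$ and the components of $U\setminus S$. A singleton has at most three boundary edges. A component has at most one boundary edge going up. It also has at most one going down, since two such edges would lead to nodes of $S$ whose lowest common ancestor is in the component. So all parts are clusters. The top node of a component is the root of $U$ or a child of a node of $S$. Hence there are at most $3|S|+1\le6|Y|/u+19$ parts. ∎

*Proof of Lemma 3.* Create an OR-gate for each transmitted bit and for the output. Add a NOT-gate on each of these and on each variable. Compute each bit by a DNF in the variables and earlier bits seen by its sender. The circuit is acyclic because the order of the bits is fixed.

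The bag of a player contains its variables, the bits on its incident edges, and their negations. The bag of the root also contains the output and its negation. For each AND-gate of a DNF, attach to the sender's bag a copy of that bag with the AND-gate added. This is a tree decomposition of width $O(u+B)$.

For pathwidth, list the leaves of the protocol tree in depth-first order. For each leaf, take the union of the players' bags on its path to the root. Insert the AND-gates in adjacent copies of these bags. The width is $O(u+HB)$. ∎

*Proof of Lemma 4.* Take a circuit for $f$ and a tree decomposition of width $k=\mathrm{ctw}(f)$. By duplicating bags, we may assume that the tree is binary and that each variable has its own marked bag containing it. Apply Lemma 2 to the marked bags. We get at most $25n/u$ clusters, which are the players. Each player holds the variables whose marked bags it contains.

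Assign each wire to a player that has both its ends in one bag. Call a gate *shared* if it occurs in the bags of several players. A player sees at most $3(k+1)$ shared gates, since each of them occurs in a bag incident to one of its boundary edges.

Process the gates in a fixed topological order, ensuring that each player knows the values of the processed gates in its bags. A gate that is not shared is evaluated by its only player. For a shared variable or NOT-gate, the player holding the variable or the input wire announces the value. For a shared AND- or OR-gate, each player that sees it announces the conjunction or disjunction of the input wires assigned to that player. Finally, one player announces the output. The length is at most $75(k+1)n/u+1$. ∎

## B Proof of Lemma 9

For a node $v$ of $T$, let $V_v$ be the set of variables below it. Let $\mathcal G_v$ consist of the constant true function and of the functions computed by gates $g$ with $\mathrm{Vars}(g)\subseteq V_v$, all viewed as functions of $V_v$. Then $|\mathcal G_v|\le s+1$.

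Let $v$ have children $l$ and $r$. We claim that each function in $\mathcal G_v$ is a union of products $G_l\times G_r$ with $G_l\in\mathcal G_l$ and $G_r\in\mathcal G_r$, and that the union is disjoint in the deterministic case. This is clear for the constant true function. For gates $g$, we use induction.

- If $\mathrm{Vars}(g)$ is included in $V_l$ or in $V_r$, then $g$ is a single product with the constant true function.
- Otherwise, if $g$ is an OR-gate, we take the union of the decompositions of its inputs.
- If $g$ is an AND-gate with only one input that mentions variables, then $g$ is unsatisfiable or equivalent to that input.
- In the remaining case, $g$ is an AND-gate whose inputs are separated by a node of $T$. This node must be $v$, so $g$ is a single product.

Fix such a decomposition for each function of each $\mathcal G_v$. A *run* on a valuation labels the edge above each node $v$ by an element of $\mathcal G_v$, with the top edge labeled in $\Phi$. It must satisfy one constraint per node. At an internal node, the two labels below form a product in the decomposition of the label above. At a leaf, the label above is true on the value of the variable.

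By induction on $T$, a valuation has a run with top label $f\in\Phi$ if and only if it satisfies $f$. In the deterministic case, this run is unique.

The *items* of a cluster $U$ are the restrictions of runs to its boundary edges, so there are at most $(s+1)^3$ of them. The set $[\![e]\!]$ consists of the valuations of the variables in $U$ for which $e$ extends to the edges inside $U$ while satisfying the constraints at all nodes of $U$. This set is nonempty. A *tuple* of $U$ is obtained by restricting one run to the boundary edges of each child of $U$. These edges include the boundary edges of $U$, whose labels define the head. Property (1) is immediate.

For (2), extensions for the children of a tuple agree on their common edges, so they combine into an extension for its head. Conversely, let $\nu\in[\![e]\!]$, and take an extension of $e$ for $\nu$. Since $e$ is the restriction of a run, we can glue this extension to the part of that run, and of its valuation, that lies outside $U$. The result is a run. It defines a tuple with head $e$ whose product contains $\nu$.

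For (3), suppose that the products of two distinct tuples with head $e$ both contain $\nu$. Then $e$ has two distinct extensions for $\nu$. Gluing them to the same outside part gives two runs on one valuation with the same top label, which is impossible in the deterministic case. ∎
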